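# MULTIVARIATE UNIMODALITY AND THE DATA SHARPENING DISTANCE: MINIMAX EXPONENTS FOR TESTING AND ESTIMATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Data sharpening measures a departure from unimodality by the least average distance through which probability mass must be moved to remove it. We determine how small a departure of this kind can be detected from $n$ observations in $\mathbb R^d$, for each fixed $d$. Here "unimodal" means that the upper level sets of the density are convex. Densities are assumed to lie below a known envelope $M(1+|x|)^{-d-\nu}$, with $\nu>1$ and $M$ sufficiently large. They need not be smooth, and the mode is unknown. Up to logarithmic factors, the minimax separation rate is
$$n^{-\min\{1/2,\ 3/(d+4),\ 2/d,\ 1-1/\nu\}}.$$
It is attained, with guaranteed level in finite samples, by a bias-corrected quadratic form of the sharpening distance. The minimax rate for estimating a unimodal density in the same (1-Wasserstein) distance is shown to be $n^{-\min\{1/2,\,3/(d+4),\,1-1/\nu\}}$, again up to logarithmic factors. Thus, unless the tails are very heavy, unimodality alone is worth two derivatives in this distance. Computational efficiency is not claimed.

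*Key words and phrases:* Convex contours, data sharpening, heavy tailed distributions, kernel methods, metric entropy, minimax test, quasi-concave density, Wasserstein distance.

## 1. Introduction

A bump in a density matters more when it holds a good deal of probability, and when that probability lies far from where a homogeneous population would have put it. The cost of transporting the bump away accounts for both features. It is expressed in the units of the data, and it has the same meaning in every dimension.

This is the idea behind data sharpening (Braun and Hall (2001)). Hall and Kang (2005) moved a univariate sample through the least total distance that made a kernel estimator unimodal, and gave theoretical and numerical reasons for preferring $L_1$ cost. They suggested that the distance moved could serve as a test statistic, and that both the estimator and the test could be used in several dimensions, where there were few competitors. They gave no theory for these suggestions. We answer the two questions that they raise: how small a transport distance from unimodality can any test detect, and how accurately can a unimodal distribution be estimated in that distance?

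We take unimodality to mean that upper level sets are convex, and assume that all densities lie below a known, sufficiently large multiple of $(1+|x|)^{-d-\nu}$. When $\nu\ge2$ the answers are $n$ to the negative of the following exponents, apart from logarithmic factors. The first two rows are known results for distributions on a cube. The last two are proved here.

| | $d=1,2$ | $d=3,4$ | $5\le d\le8$ | $d\ge9$ |
|---|---|---|---|---|
| Error of the empirical distribution | $1/2$ | $1/d$ | $1/d$ | $1/d$ |
| Testing one specified distribution | $1/2$ | $1/2$ | $2/d$ | $2/d$ |
| Testing unimodality | $1/2$ | $3/(d+4)$ | $3/(d+4)$ | $2/d$ |
| Estimation under unimodality | $1/2$ | $3/(d+4)$ | $3/(d+4)$ | $3/(d+4)$ |

For $1<\nu<2$, each entry in the last two rows is replaced by its minimum with $1-1/\nu$.

Up to dimension eight, then, testing unimodality has the same exponent as estimating a unimodal distribution. From dimension eight onwards it has the same exponent as testing a single distribution. The transport distance from the sample to the null class, compared with a nonrandom critical value, misses departures of order $n^{-1/d}$ when $d\ge3$. We replace it by a quadratic analogue, from which the effect of the discreteness of the sample can be subtracted.

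The exponent $3/(d+4)$ is the one that Niles-Weed and Berthet (2022) obtained for Wasserstein estimation of densities with two derivatives. A unimodal density has no such smoothness. It may jump across infinitely many surfaces, and its profile across the contours is an arbitrary monotone function. Our main geometric result is that this roughness largely disappears on smoothing, because nested convex surfaces that pass close to one another must be nearly parallel. The lower bound needs a converse fact: a slight inward bend in the contours cannot be imitated cheaply by any unimodal density, however irregular.

Univariate tests of unimodality include the dip test of Hartigan and Hartigan (1985), whose calibration was studied by Cheng and Hall (1998). Acharya, Daskalakis and Kamath (2015) gave optimal tests for discrete univariate distributions in total variation. In several dimensions, Eckle *et al.* (2016) developed multiscale inference about modes, and Dunn *et al.* (2021) gave a valid and consistent test of the stronger hypothesis of log-concavity. Mukherjee *et al.* (2020) obtained squared error bounds for regression functions with convex level sets.

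Closest to our approach is the work of Cumings-Menon (2017), who imposed shape constraints on a kernel estimator by regularised optimal transport and derived a consistent test. Matsuda and Wong (2026) studied Wasserstein projection onto univariate monotone and log-concave densities. Wasserstein separation rates for goodness-of-fit and two-sample tests are treated by Do Ba *et al.* (2011) and Lee, Kim and Park (2026). We know of no earlier minimax rate in this distance for testing or estimating multivariate unimodal densities.

Section 2 describes the test and the estimator. Section 3 states their properties and the matching lower bounds, and Section 4 contains the proofs.

## 2. Methodology

Following Anderson (1955), call a function $g$ on $\mathbb R^d$ *unimodal* if $\{g>t\}$ is convex for every $t$. Let $\mathcal U$ be the class of all unimodal probability densities. For $d=1$ this is the usual definition.

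For $d\ge2$ it would not suffice to ask only that the level sets be connected. Any density can be approximated in $L_1$ by one that is constant on the cells of a finite grid. Raising the latter to its maximum on a thin neighbourhood of the cell boundaries, and renormalising, connects all its level sets. The weaker hypothesis is therefore dense in $L_1$, and no test of it has power exceeding its level.

The least average distance through which one distribution must be moved to produce another is
$$W(P,P')=\inf_{X\sim P,\ Y\sim P'}E|X-Y|=\sup_{\psi\ \text{1-Lipschitz}}\int\psi\,d(P-P').$$
We identify densities with their distributions, and put $W(P,\mathcal A)=\inf_{g\in\mathcal A}W(P,g)$.

Fix $\nu>1$ and $M>0$. Let $\mathcal F$ be the class of densities satisfying
$$f(x)\le M(1+|x|)^{-d-\nu}\quad\text{for all }x. \tag{2.1}$$
This permits the tails of Student's $t$ distribution with $\nu$ degrees of freedom. We observe a random sample $X_1,\dots,X_n$ from $f\in\mathcal F$, with empirical distribution $P_n$, where $n\ge3$. The null class is $\mathcal G=\mathcal F\cap\mathcal U$.

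The direct analogue of the sharpening distance is $W(P_n,\mathcal G)$. For $d\ge3$ its size is at least of order $n^{-1/d}$, which is the cost of spreading $n$ point masses into a bounded density. To separate this cost from real departures from unimodality we use a quadratic distance.

Let $K_s$ be the $\mathrm N(0,s^2I_d)$ density, and let $\Omega=[0,1]^d$. For a signed measure $\mu$ on $\Omega$ and a number $N\ge3$, define
$$\|\mu\|_{(N)}^2=\sum_{s\in S(N)}s^2\int(K_s*\mu)^2,\qquad S(N)=\{2^{-k}:k\ge0,\ 2^{-k}\ge N^{-2/d}\}. \tag{2.2}$$
Applied to $P_n-g$, this compares kernel estimators with smoothed versions of $g$ over a range of bandwidths. It is a truncated Sobolev norm of order $-1$, and such norms describe the squared cost of small displacements (Peyre (2018)).

To accommodate the tails, divide $[-1,1]^d$ into $2^d$ unit cubes. For each $k\ge1$, divide $[-2^k,2^k]^d\setminus[-2^{k-1},2^{k-1}]^d$ into $4^d-2^d$ cubes of side $2^{k-1}$. For a cube $Q$ of side $a_Q$, put $N_Q=na_Q^{-\nu}$. All sums over $Q$ will be over the cubes with $N_Q\ge3$.

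Given a measure $\mu$, obtain $\mu_Q$ by restricting $\mu$ to $Q$, mapping $Q$ onto $\Omega$ by translation and scaling, and multiplying the resulting measure by $a_Q^\nu$. If $f\in\mathcal F$ then $f_Q$ has a density bounded by $M$. Define
$$\gamma=\min\Big(\frac12,\frac3{d+4},\frac2d\Big),\qquad 
\epsilon(N)=\begin{cases}N^{-\gamma}(\log N)^3,&2\le d\le8,\\ N^{-\gamma},&\text{otherwise,}\end{cases}$$
$$\rho_n=\sum_Qa_Q^{1-\nu}\epsilon(N_Q),\qquad w_Q=\frac{a_Q^{1-\nu}}{\epsilon(N_Q)},\qquad \|\mu\|^2=\sum_Qw_Q\|\mu_Q\|_{(N_Q)}^2 .$$

Writing $\delta_x$ for the point mass at $x$, our test statistic is
$$\widehat D=\inf_{g\in\mathcal G}\|P_n-g\|^2-n^{-2}\sum_{i=1}^n\|\delta_{X_i}\|^2. \tag{2.3}$$
We reject unimodality at level $\alpha$ if $\widehat D>t_n/\alpha$, where
$$t_n=\sum_Qw_Q\Big\{\frac{2M}{N_Q}\sum_{s\in S(N_Q)}s^{2-d/2}+\frac{4M^2}n\Big\}. \tag{2.4}$$
Our estimator $\hat g$ is any member of $\mathcal G$ that comes within $\rho_n$ of the infimum at (2.3).

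The construction needs $M$ and $\nu$, but not the mode or any measure of smoothness. The minimisation is over a nonconvex class, and we do not offer a fast algorithm for it.

## 3. Theoretical Properties

Throughout, $d\ge1$, $\nu>1$ and $0<\alpha<\frac12$ are fixed, and $M$ exceeds a constant depending only on $d$ and $\nu$. Call this condition (C). The letters $c$ and $C$ denote positive constants that depend only on $d,\nu,M$ and $\alpha$.

Summing over the dyadic values of $a_Q$ gives
$$\rho_n\asymp\begin{cases}\epsilon(n),&1-1/\nu>\gamma,\\ \epsilon(n)\log n,&1-1/\nu=\gamma,\\ n^{-(1-1/\nu)},&1-1/\nu<\gamma.\end{cases} \tag{3.1}$$

**Theorem 3.1.** *Assume* (C). *For each $n\ge3$, the test that rejects when $\widehat D>t_n/\alpha$ has level at most $\alpha$ on $\mathcal G$. It has power at least $1-\alpha$ at every $f\in\mathcal F$ for which $W(f,\mathcal G)\ge C\rho_n$.*

No other test can do appreciably better.

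**Theorem 3.2.** *Assume* (C). *For all sufficiently large $n$, every test of level $\alpha$ on $\mathcal G$ has power less than $1-\alpha$ at some $f\in\mathcal F$ for which*
$$W(f,\mathcal U)\ge c\max\big\{n^{-1/2},\ n^{-3/(d+4)}(\log n)^{-3},\ n^{-2/d},\ n^{-(1-1/\nu)}\big\}. \tag{3.2}$$

Since $W(f,\mathcal U)\le W(f,\mathcal G)$, both theorems hold whether separation is measured from $\mathcal G$ or from all unimodal densities. The bounds (3.1) and (3.2) agree up to constants if $1-1/\nu<\gamma$. They also do so if $1-1/\nu>\gamma$ and either $d=1$ or $d\ge9$. In the remaining cases their ratio is at most of order $(\log n)^6$, and we have not determined the exact logarithmic factor.

Next we treat estimation. Put $\gamma'=\min\{1/2,\ 3/(d+4),\ 1-1/\nu\}$.

**Theorem 3.3.** *Assume* (C). *For all sufficiently large $n$,*
$$c\,n^{-\gamma'}\le\inf_{\tilde g}\sup_{f\in\mathcal G}E_fW(\tilde g,f)\le C\,n^{-\gamma'}(\log n)^{d+3},$$
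*where the infimum is over all estimators. The upper bound is achieved by an estimator with values in $\mathcal G$. Moreover, $\sup_{f\in\mathcal G}E_fW(\hat g,f)\le C\rho_n$, so $\hat g$ itself achieves it when $d\le8$.*

The next result shows that some modification of the plain transport statistic is needed. It concerns nonrandom critical values, and does not cover bootstrap calibration.

**Theorem 3.4.** *Assume* (C) *and $d\ge3$. Consider tests of level $\alpha$ on $\mathcal G$ that reject when $W(P_n,\mathcal G)$ exceeds a nonrandom critical value. There exist $f_n\in\mathcal F$, with $W(f_n,\mathcal U)\ge cn^{-1/d}$, along which their power converges to $0$.*

Finally we state the geometric fact on which the upper bounds rest. Let $\mathcal U_0$ be the class of unimodal functions that take values in $[0,M]$ and vanish outside $\Omega$. They need not integrate to 1.

**Theorem 3.5.** *Let $d\ge2$ and $0<s\le\ell\le s^{1/2}\le1$. The set $\{K_s*g:g\in\mathcal U_0\}$ can be covered by at most*
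$$\exp\big[Cs^{-1}\ell^{1-d}\{\log(2/s)\}^{d+1}\big]$$
*balls of radius $C\ell^2$ in $L_1(\mathbb R^d)$.*

The quantity $s^{-1}\ell^{1-d}$ is the number of plates of thickness $s$ and width $\ell$ needed to fill $\Omega$. The theorem says that, after smoothing, all the contours together can be described using a logarithmic power of parameters for each plate.

## 4. Technical Arguments

Suprema and infima over classes of functions may be restricted to countable $L_1$-dense subsets, so no problems of measurability arise. We write $B(x,r)$ for a Euclidean ball. The proof of Theorem 3.5, in Section 4.5, is independent of the other proofs.

### 4.1. Proof of Theorem 3.1.

Let $\langle\cdot,\cdot\rangle$ be the inner product corresponding to $\|\cdot\|$, and put
$$V=\|P_n-f\|^2-n^{-2}\sum_i\|\delta_{X_i}\|^2,\qquad R=\sup_{g\in\mathcal G}\big\{2\langle P_n-f,g-f\rangle-\tfrac12\|g-f\|^2\big\}_+ .$$
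We shall prove that, for all $f,g\in\mathcal F$,
$$W(f,g)\le C(\rho_n+\|f-g\|^2), \tag{4.1}$$
$$E_f|V|\le t_n\le C\rho_n, \tag{4.2}$$
$$E_fR\le C\rho_n. \tag{4.3}$$

These imply the theorem. If $f\in\mathcal G$ then $\widehat D\le V$, and the level follows from Markov's inequality. For any $f\in\mathcal F$ and $g\in\mathcal G$,
$$\|P_n-g\|^2\ge\|P_n-f\|^2-R+\tfrac12\|g-f\|^2. \tag{4.4}$$
Hence $\widehat D\ge cW(f,\mathcal G)-\rho_n-|V|-R$, and Markov's inequality gives the power.

*Step 1: proof of (4.1).* For a signed measure $\mu$ on $\Omega$, let $|\mu|_*$ be the supremum of $\int\psi\,d\mu$ over 1-Lipschitz functions $\psi$ with $|\psi|\le1$. In the dual formula for $W$ we may take $\psi(0)=0$. Using (2.1) to bound the contribution from the cubes with $N_Q<3$, we obtain
$$W(f,g)\le C\sum_Qa_Q^{1-\nu}|(f-g)_Q|_*+Cn^{-(1-1/\nu)}. \tag{4.5}$$

Fix $Q$, and write $N=N_Q$, $\mu=(f-g)_Q$ and $h=\min S(N)$. Each $\psi$ in the definition of $|\mu|_*$ extends to a $C$-Lipschitz function supported in a fixed ball. Replacing $\psi$ by $K_h*\psi$ changes $\int\psi\,d\mu$ by at most $Ch$.

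Now use Fourier transforms, as in Bobkov and Ledoux (2021). We have $\int(1+|\omega|^2)|\hat\psi|^2\le C$, and
$$\frac{e^{-h^2|\omega|^2}}{1+|\omega|^2}\le C\sum_{s\in S(N)}s^2e^{-s^2|\omega|^2}.$$
To see the latter, retain $s=1$ if $|\omega|\le1$, $s=h$ if $|\omega|\ge1/h$, and an $s$ within a factor 2 of $1/|\omega|$ otherwise. The Plancherel and Cauchy–Schwarz relations give
$$|\mu|_*\le C(h+\|\mu\|_{(N)})\le C\{\epsilon(N)+\|\mu\|_{(N)}^2/\epsilon(N)\}.$$
Together with (4.5) and (3.1), this proves (4.1).

*Step 2: proof of (4.2).* Write
$$V=n^{-2}\sum_{i\ne j}\langle\delta_{X_i}-f,\delta_{X_j}-f\rangle+n^{-2}\sum_i\{\|f\|^2-2\langle\delta_{X_i},f\rangle\}.$$
Since $\langle\delta_{X_i},f\rangle$ is nonnegative with mean $\|f\|^2$, the second term has absolute mean at most $3\|f\|^2/n\le4M^2\sum_Qw_Q/n$.

The contribution of $Q$ to the first term is $w_Q$ times a degenerate $U$-statistic. With $H=\sum_{s\in S(N_Q)}s^2K_{\sqrt2s}$, the second moment of that statistic is at most
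$$2N_Q^{-2}\iint H(x-y)^2f_Q(x)f_Q(y)\,dx\,dy\le2M^2N_Q^{-2}\|H\|_2^2 .$$
As $\|H\|_2\le\sum_ss^{2-d/2}$, we have $E|V|\le t_n$. Finally, $N^{-1}\sum_{s\in S(N)}s^{2-d/2}$ is of order $N^{-1}$, $N^{-1}\log N$ or $N^{-4/d}$ according as $d<4$, $d=4$ or $d>4$. In each case it is at most $C\epsilon(N)^2$, so $t_n\le C\rho_n$.

*Step 3: reduction of (4.3) to one cube.* Fix $Q$. For the rest of this proof write $N=N_Q$, $\pi=(P_n)_Q$, and $f$ in place of $f_Q$. If $g\in\mathcal G$ then $g_Q\in\mathcal U_0$. Put $\xi_s=K_s*(\pi-f)$ and
$$R_s=\sup\Big\{\int(2\xi_sF-\tfrac12F^2)\Big\}_+,$$
the supremum being over $F=K_s*(g-f)$ with $g\in\mathcal U_0$. It suffices to show that
$$\sum_{s\in S(N)}s^2ER_s\le C\epsilon(N)^2. \tag{4.6}$$

For bounded $\psi$, the quantity $\int\psi\,d(\pi-f)$ is a sum of independent centred variables. They are bounded by $2\|\psi\|_\infty/N$, and their total variance is at most $MN^{-1}\int_\Omega\psi^2$. By Bernstein's inequality, for any $m$ functions with $\|\psi\|_\infty\le b$ and $\int_\Omega\psi^2\le\tau^2$,
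$$E\max_\psi\Big|\int\psi\,d(\pi-f)\Big|\le C\Big\{\tau\Big(\frac{\log2m}N\Big)^{1/2}+\frac{b\log2m}N\Big\}. \tag{4.7}$$

Completing the square gives $ER_s\le2E\|\xi_s\|_2^2\le C/(Ns^d)$. This proves (4.6) for $d\le2$. From now on let $d\ge3$ and $r=N^{-1/(d+4)}$. The same bound shows that bandwidths $s>r$ contribute at most $Cr^6$ to (4.6).

*Step 4: a bound that treats each level set separately.* Put $\delta_*=\max\{s^2,(Ns)^{-2/(d-1)}\}$, which is at most 1 for $s\in S(N)$. We claim that
$$ER_s\le C(Ns)^{-1/2}\sum_{\delta_*\le\delta\le1}\delta^{(5-d)/4}, \tag{4.8}$$
where $\delta$ runs through the powers of $\frac12$.

Let $\zeta=K_{\sqrt2s}*(\pi-f)$. Writing $g$ as an integral of indicators of its level sets, a familiar device in shape-constrained problems (see Han (2019)), we have
$$R_s\le2M\sup_A\Big|\int_A\zeta\Big|+2\Big|\int f\zeta\Big|,$$
where $A$ ranges over nonempty compact convex subsets of $\Omega$. The last term has mean at most $CN^{-1/2}$.

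By the theorem of Bronshtein (1976), these sets have a $\delta$-net in Hausdorff distance whose cardinality has logarithm at most $C\delta^{-(d-1)/2}$. Two convex sets at distance at most $\delta$ differ only within the $\delta$-neighbourhood $\mathcal E$ of the boundary of either one.

For $\delta\le s$, the part of a convex boundary inside a ball of radius $2s$ can be covered by $C(s/\delta)^{d-1}$ balls of radius $\delta$. Indeed, it lies in the image of a sphere of radius $3s$ under a metric projection, which is 1-Lipschitz. Hence $\mathcal E$ meets every ball of radius $s$ in volume at most $C\delta s^{d-1}$; for $\delta>s$ this is trivial. It follows that $\mathcal E$ has volume at most $C\delta$, and that $K_{\sqrt2s}*1_{\mathcal E}\le C\delta/s$. Thus, whenever $|w|\le1_{\mathcal E}$,
$$\|K_{\sqrt2s}*w\|_\infty\le C\delta/s,\qquad\|K_{\sqrt2s}*w\|_2^2\le C\delta^2/s. \tag{4.9}$$

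Approximate $A$ successively in the nets for $\delta=1,\frac12,\dots$, stopping at the smallest $\delta\ge\delta_*$. Put $\Lambda_\delta=\delta^{-(d-1)/2}/(Ns)$, which is at most 1 in this range. By (4.7) and (4.9), the largest increment at level $\delta$ has mean at most
$$C\delta(\Lambda_\delta^{1/2}+\Lambda_\delta)\le C\delta\Lambda_\delta^{1/2}=C(Ns)^{-1/2}\delta^{(5-d)/4}.$$
The initial approximation obeys the same bound with $\delta=1$.

At the last level, the remaining error is at most $\max_{\mathcal E}\int_{\mathcal E}|\zeta|$, with one set $\mathcal E$ for each member of the net. For each of them,
$$E\int_{\mathcal E}|\zeta|\le C\delta\min\{1,(Ns^d)^{-1/2}\}\le C\delta\Lambda_\delta^{1/2}.$$
Deleting an observation whose image in $\Omega$ is $x$ changes $\int_{\mathcal E}|\zeta|$ by at most $N^{-1}K_{\sqrt2s}*1_{\mathcal E}(x)$. So the Doob martingale of this integral has differences bounded by $C\delta/(Ns)$, and total conditional variance at most $C\delta^2/(Ns)$ (compare Yurinskii (1974)). The martingale form of Bernstein's inequality bounds the expected largest deviation from the mean by $C\delta(\Lambda_\delta^{1/2}+\Lambda_\delta)$. This proves (4.8).

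If $d=5$, then (4.8) gives $\sum_{s\le r}s^2ER_s\le Cr^{3/2}N^{-1/2}\log N=Cr^6\log N$. If $d\ge6$, it gives
$$s^2ER_s\le\begin{cases}CN^{-1/2}s^{4-d/2},&s\ge N^{-1/d},\\ Cs^2(Ns)^{-2/(d-1)},&s<N^{-1/d}.\end{cases}$$
Both expressions equal $CN^{-4/d}$ at $s=N^{-1/d}$, and the first equals $Cr^6$ at $s=r$. The sum over $s\le r$ is therefore at most $C(r^6+N^{-4/d})$, with an extra factor $\log N$ when $d=8$. This proves (4.6) for $d\ge5$.

If $d=3$ or 4, then (4.8) gives $ER_s\le C(Ns)^{-1/2}$. Bandwidths $s<r^2$ thus contribute at most $Cr^3N^{-1/2}\le Cr^6$.

*Step 5: the case $d\in\{3,4\}$ and $r^2\le s\le r$.* Here we use the fact that the level sets are nested. In this range $Ns^d\ge1$. Put $\sigma=C_1(Ns^d)^{-1/2}\log N$, with $C_1$ so large that Bernstein's inequality gives $P\{|\xi_s(x)|>\sigma\}\le N^{-6}$ for every $x$.

Since $|\xi_s(x)|\le\{\pi(\Omega)+M\}\sup_{y\in\Omega}K_s(x-y)$, and $\pi(\Omega)$ has bounded fourth moment, we have $\int(E\xi_s^4)^{1/2}\le Cs^{-2d}\le CN^2$. Hence
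$$E\int\xi_s^2\,1(|\xi_s|>\sigma)\le C/N. \tag{4.10}$$

Let $\bar u$ denote the truncation of a number $u$ to $[-2\sigma,2\sigma]$, and put $q(u)=2\xi u-\frac12u^2$. For all real $\xi,u,u'$,
$$q(u)\le q(\bar u')+4\sigma|u-u'|+8\xi^2\,1(|\xi|>\sigma). \tag{4.11}$$
If $|\xi|\le\sigma$, this holds because truncation increases $q$, and $q$ is $4\sigma$-Lipschitz on $[-2\sigma,2\sigma]$. Otherwise it holds because $q(u)\le2\xi^2$ and $q(\bar u')\ge-6\xi^2$.

Let $\mathcal N_s$ be the set of centres given by Theorem 3.5 with $\ell=r$. For $v\in\mathcal N_s$, let $w_v$ be the truncation of $v-K_s*f$, and put $Y_v=\int\xi_sw_v-\frac14\|w_v\|_2^2$. By (4.11),
$$R_s\le2\max_v(Y_v)_++C\sigma r^2+8\int\xi_s^2\,1(|\xi_s|>\sigma).$$
Take $\lambda=1/\{4(M+\sigma)\}$. The inequality $e^x\le1+x+x^2$, for $x\le1$, gives
$$E\exp(\lambda NY_v)\le\exp\{N(\lambda^2M-\tfrac14\lambda)\|w_v\|_2^2\}\le1 .$$
Therefore $E\max_v(Y_v)_+\le\log(1+|\mathcal N_s|)/(\lambda N)$. Using (4.10), $\sigma\le C\log N$ and $N^{-1}=r^{d+4}$, we obtain
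$$s^2ER_s\le Cr^6\big\{(s/r)^{2-d/2}\log N+(s/r)(\log N)^{d+2}\big\}.$$
The sum over $r^2\le s\le r$ is at most $Cr^6(\log N)^6$. This completes the proof of (4.6). ∎

### 4.2. Proof of Theorem 3.2.

For each of the four terms in (3.2) we construct a prior on $\mathcal G$ and a prior on $\mathcal F$. Under the second, the required separation holds with probability tending to 1. The two marginal distributions of the sample will be as close in total variation as we please, and this suffices.

*Step 1: the cost of filling pits.* Let $\beta$ be a smooth, symmetric probability density that is positive precisely on the open unit ball, and put $\beta_\kappa(x)=\kappa^{-d}\beta(x/\kappa)$. Every locally integrable unimodal function $g$ satisfies
$$g\ge\min_{\iota\in\{-1,1\}^d}\beta_\kappa*g(z+2\kappa\iota)\quad\text{on }B(z,\kappa). \tag{4.12}$$
Indeed, each ball $B(z+2\kappa\iota,\kappa)$ contains a point $p_\iota$ at which $g$ is at least its $\beta_\kappa$-average over that ball. For a unit vector $u$, taking $\iota$ to be its vector of signs gives $(p_\iota-z)\cdot u\ge\kappa$. Hence the convex hull of the points $p_\iota$ contains $B(z,\kappa)$.

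Say that a distribution $P$ has a *pit of depth $A$* at $z$ if
$$\beta_\kappa*P(z)\le\min_\iota\beta_\kappa*P(z+2\kappa\iota)-A.$$
If $P$ has such pits at $z_1,\dots,z_J$, and the balls $B\{z_j,(1+2\sqrt d)\kappa\}$ are disjoint, then
$$W(P,\mathcal U)\ge cJA\kappa^{d+1}, \tag{4.13}$$
where $c$ depends only on $d$. To see this, let $g\in\mathcal U$, and let $\iota_j$ attain the minimum in (4.12) at $z_j$. The function
$$\sum_j\{\beta_\kappa(\cdot-z_j-2\kappa\iota_j)-\beta_\kappa(\cdot-z_j)\}$$
is $C\kappa^{-d-1}$-Lipschitz. Its integral is at least $JA$ under $P$ and at most 0 under $g$.

*Step 2: the terms $n^{-1/2}$, $n^{-2/d}$ and $n^{-(1-1/\nu)}$.* Here the null prior is concentrated at the uniform density on $\Omega$. Divide $\Omega$ into $J=m^d$ equal cells. Take $\kappa=c/m$ so small that cell $j$ contains disjoint balls of radius $(1+2\sqrt d)\kappa$ with centres $z_j^+$ and $z_j^-$. For $0<A\le1$ and independent symmetric signs $\omega_j$, put
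$$f_\omega=1_\Omega+A\sum_j\omega_j\{1_{B(z_j^+,\kappa)}-1_{B(z_j^-,\kappa)}\}. \tag{4.14}$$
By (4.13), $W(f_\omega,\mathcal U)\ge cA/m$.

As in Paninski (2008), the second moment of the mixed likelihood ratio is at most
$$\{\cosh(nA^2/J)\}^J\le\exp\{n^2A^4/(2J)\}.$$
This is close to 1 if $m=1$ and $A=cn^{-1/2}$, and also if $A=1$ and $m=\lceil Cn^{2/d}\rceil$. These choices give the first two terms.

For the third, let $p=c/n$ and $a=p^{-1/\nu}$. Give weight $1-p$ to the uniform density on $\Omega$, and weight $p$ to a density (4.14) with $m=A=1$, rescaled to the cube $[a,2a]^d$. The mixture belongs to $\mathcal F$ because $M$ is large. By (4.13), its distance from $\mathcal U$ is at least $cpa\asymp n^{-(1-1/\nu)}$. The total variation distance between the distributions of the two samples is at most $np$.

*Step 3: the cost of straightening contours.* The remaining term in (3.2) is dominated by $n^{-1/2}$ when $d=1$, so assume $d\ge2$. We need the following result.

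**Lemma 4.1.** *Let $F(z)=z_d+\varepsilon|z|^2$, where $\varepsilon>0$ is sufficiently small, depending only on $d$. For every locally integrable unimodal function $G$ there is a 1-Lipschitz function $\psi$, vanishing outside $B(0,20)$, such that*
$$\int\psi\,(G-F)\ge c\,\varepsilon/\log(1/\varepsilon).$$

*Proof.* Suppose all such integrals are at most $\Delta$, where $0<\Delta\le\varepsilon$. It suffices to show that $\varepsilon\le C\Delta\log(1/\Delta)$.

Put $E_\kappa=\beta_\kappa*(G-F)$. For $\kappa\le1$,
$$\sup_{B(0,19)}|E_\kappa|\le C\Delta\kappa^{-d-1},\qquad\int_{B(0,19)}|E_\kappa|\le C\Delta/\kappa. \tag{4.15}$$
The second bound uses the test function $\beta_\kappa*(1_{B(0,19)}\operatorname{sgn}E_\kappa)$. Applying (4.12) with a small fixed $\kappa$, and using the first bound, we see that $G(z)\ge z_d-\frac12$ on $B(0,18)$.

Let $e$ be the $d$th coordinate vector, and let $|z|\le4$ and $\kappa\le\frac1{10}$. On $B(z+10e,1)$ we have $G\ge z_d+8$. By unimodality,
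$$G\ge\min\{G(z),z_d+8\}\quad\text{on }B(z+10\kappa e,\kappa).$$
Average this inequality with $\kappa=\frac1{10}$, using (4.15) and the fact that $F$ is 2-Lipschitz on $B(0,20)$. The result is $G(z)<z_d+3$. Thus $|G-F|\le3$ on $B(0,4)$, and the minimum above equals $G(z)$ for every $\kappa$.

Write $z=(x,y)$ with $y=z_d$, and let $Z=\{|x|\le1,|y|\le2\}$. If $z\in Z$, we may apply the last conclusion at $z$, and also at each point of $B(z-10\kappa e,\kappa)$. This gives
$$\beta_\kappa*G(z-10\kappa e)\le G(z)\le\beta_\kappa*G(z+10\kappa e).$$
Consequently
$$|G-F|(z)\le22\kappa+|E_\kappa(z-10\kappa e)|+|E_\kappa(z+10\kappa e)|.$$
By (4.15), the part of $Z$ on which $|G-F|>23\kappa$ has volume at most $C\Delta/\kappa^2$. Since $|G-F|\le3$ there,
$$\int_Z(G-F)^2\le C\int_0^3t\min(1,\Delta/t^2)\,dt\le C\Delta\log(1/\Delta). \tag{4.16}$$

Let $T$ be smooth and nondecreasing, with $T=0$ on $(-\infty,-1]$ and $T=1$ on $[1,\infty)$. Let $\chi$ be a smooth probability density with compact support in $\{|x|<1\}$, and write $\chi''$ for its second derivative in $x_1$. Define
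$$I(G)=\int_Z\chi''(x)\,T\{G(x,y)\}\,dx\,dy.$$
For $t\le1$ the convex set $\{G>t\}\cap Z$ contains the top face of $Z$. The length of its vertical chord is therefore a concave function of $x$ on the unit ball. Since $T(G)=\int T'(t)1(G>t)\,dt$, it follows that $I(G)\le0$.

On the other hand, $T(F)=T(y)+\varepsilon T'(y)(|x|^2+y^2)+O(\varepsilon^2)$, and so $I(F)=2\varepsilon+O(\varepsilon^2)$. The function $1_Z\chi''T'(F)$ is $C$-Lipschitz. A Taylor expansion and (4.16) now give
$$I(F)-I(G)\le\Big|\int_Z\chi''T'(F)(G-F)\Big|+C\int_Z(G-F)^2\le C\Delta\log(1/\Delta),$$
which proves the lemma. ∎

*Step 4: densities near the boundary of the null hypothesis.* Put
$$\phi(z)=\tfrac12(\tau^2-|z|^2)_+-\phi_0(z).$$
Here $\phi_0$ is smooth, has compact support in $\{\frac12<|z|<1\}$, and has Hessian of operator norm at most 1. For small enough $\tau\le\frac14$ we can choose $\phi_0$ so that $\int\phi=0$. The function $\frac12|z|^2+\phi(z)=\frac12\max(|z|^2,\tau^2)-\phi_0(z)$ is then convex.

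Divide $\Omega$ into $J=m^d$ cells with centres $x_j$, and let $b=1/(2m)$. For $\theta\in[0,2]^J$ define, on $\Omega$,
$$U_\theta(x)=e\cdot x+\tfrac12|x|^2+b^2\sum_j\theta_j\,\phi\Big(\frac{x-x_j}b\Big),\qquad f_\theta=1-c_1\Big(U_\theta-\int_\Omega U_0\Big), \tag{4.17}$$
and let $f_\theta=0$ elsewhere. We take $c_1$ so small that $\frac12\le f_\theta\le\frac32$ on $\Omega$. If $\theta\in[0,1]^J$ then $U_\theta$ is convex, so $f_\theta\in\mathcal G$.

Suppose instead that $\theta_j=1+\eta$, where $0<\eta\le1$. With $v_j=e+x_j$, we have on $B(x_j,\tau b)$
$$f_\theta(x)=f_\theta(x_j)-c_1v_j\cdot(x-x_j)+\tfrac12c_1\eta|x-x_j|^2,$$
and $1\le|v_j|\le1+\sqrt d$. Let $b'=\tau b/20$. Rotate, measure distance from $x_j$ in units of $b'$, and measure $f_\theta-f_\theta(x_j)$ in units of $c_1|v_j|b'$. The result is the function $F$ of Lemma 4.1, with $\varepsilon=\eta b'/(2|v_j|)$. The same transformation takes any $g\in\mathcal U$ to a unimodal $G$.

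The lemma therefore supplies a 1-Lipschitz function, vanishing outside $B(x_j,\tau b)$, whose integrals against $g$ and $f_\theta$ differ by at least $cb^{d+2}\varepsilon/\log(1/\varepsilon)$. A sum of such functions over different cells is again 1-Lipschitz. Hence, if $\theta_j=1+\eta$ for at least $J/5$ indices,
$$W(f_\theta,\mathcal U)\ge\frac{c\,\eta b^3}{\log\{1/(\eta b)\}}. \tag{4.18}$$

*Step 5: matching moments.* We follow the method of Lepski, Nemirovski and Spokoiny (1999), which Juditsky and Nemirovski (2002) applied to tests of shape. Put $L=\lceil\log_2n\rceil$ and $\eta=L^{-2}$. By the extremal property of the Chebyshev polynomial $T_L$, every polynomial $q$ of degree at most $L$ satisfies
$$|q(1+\eta)|\le T_L(1+2\eta)\sup_{[0,1]}|q|\le4\sup_{[0,1]}|q|,$$
since $T_L(1+2\eta)\le T_L\{\cosh(2/L)\}=\cosh2$.

The Hahn–Banach theorem gives a signed measure $\mu=\mu^+-\mu^-$ on $[0,1]$, of total variation at most 4, with $\int q\,d\mu=q(1+\eta)$ for all such $q$. Normalise $\mu^+$ and $\mu^-+\delta_{1+\eta}$ to probability measures $\pi_0$ and $\pi_1$. Their first $L$ moments agree, and $\pi_1\{1+\eta\}\ge\frac14$.

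Draw the $\theta_j$ independently from $\pi_0$, or independently from $\pi_1$. Choose $b$ asymptotic to a small multiple of $n^{-1/(d+4)}$. The first prior is carried by $\mathcal G$. Under the second, (4.18) shows that $W(f_\theta,\mathcal U)\ge cn^{-3/(d+4)}(\log n)^{-3}$ with probability tending to 1.

The cell probabilities $p_j$ do not depend on $\theta$. Condition on the cell counts $n_j$. Under either prior the data in different cells are then independent. In cell $j$, the likelihood ratio of one datum with respect to $\theta=0$ is $1+\theta_ju$, where $u$ is a function of the datum with mean zero and $|u|\le Cb^2$.

The likelihood ratio for the cell is thus $\sum_k\theta_j^k\Sigma_k$, where $\Sigma_k$ is the $k$th elementary symmetric polynomial in the $n_j$ values of $u$. Under $\theta=0$ the $\Sigma_k$ are orthogonal, and $E\Sigma_k^2\le\binom{n_j}k(Cb^4)^k$. Also $E\binom{n_j}k\le(np_j)^k$. The $k$th moments of $\pi_0$ and $\pi_1$ agree for $k\le L$, and differ by at most $2^k$ otherwise. So the expected $L_1$ distance between the two mixtures in cell $j$ is at most
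$$\Big\{\sum_{k>L}(Cnb^{d+4})^k\Big\}^{1/2}\le2^{-L},$$
provided $Cnb^{d+4}\le\frac14$. Summing over cells bounds the total variation distance by $J/n$, which tends to 0. ∎

### 4.3. Proof of Theorem 3.3.

If $f\in\mathcal G$ then (4.4) gives $\|\hat g-f\|^2\le2(R+\rho_n)$. By (4.1) and (4.3), $EW(\hat g,f)\le C\rho_n$. This proves the upper bound for $d\le8$.

For $d\ge9$ we use a multiscale form of the minimum distance estimator of Yatracos (1985). Fix $Q$, and let $N$, $r$, $\pi$ and $\mathcal N_s$ be defined as in Section 4.1. With $s$ running through the powers of $\frac12$, define the seminorm
$$[\mu]_N=\sum_{r<s\le1}s\|K_s*\mu\|_1+\sum_{r^2\le s\le r}s\max_{v,v'\in\mathcal N_s}\Big|\int\operatorname{sgn}(v-v')\,(K_s*\mu)\Big| .$$
We claim that, for $g,g'\in\mathcal U_0$,
$$|g-g'|_*\le C\{r^3+[g-g']_N\}. \tag{4.19}$$

Let $\psi$ be bounded and Lipschitz on $\mathbb R^d$, with both constants at most $C$. Write $\psi_t=K_t*\psi$, and let $s_0$ be the smallest $s\ge r^2$. Then
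$$\psi=(\psi-\psi_{\sqrt2s_0})+\sum_{s_0\le s\le1}K_s*(\psi_s-\psi_{\sqrt7s})+K_1*\psi_{\sqrt7},$$
and $\|\psi_s-\psi_{\sqrt7s}\|_\infty\le Cs$. Since the level sets of $g$ are convex subsets of $\Omega$, we have $\|g(\cdot+u)-g\|_1\le C|u|$. Hence, for a standard normal vector $Y$,
$$\Big|\int(\psi-\psi_t)g\Big|=\tfrac12\Big|E\int\{\psi(x+tY)-\psi(x)\}\{g(x+tY)-g(x)\}\,dx\Big|\le Ct^2 .$$
It follows that
$$|g-g'|_*\le Cr^4+C\sum_{s_0\le s\le1}s\|K_s*(g-g')\|_1.$$
For $s\le r$, choose $v,v'\in\mathcal N_s$ within $Cr^2$ of $K_s*g$ and $K_s*g'$. Then
$$\|K_s*(g-g')\|_1\le\int\operatorname{sgn}(v-v')\,\{K_s*(g-g')\}+Cr^2,$$
and (4.19) follows.

For $s>r$, integrating the pointwise standard deviation gives $E\|K_s*(\pi-f_Q)\|_1\le C(Ns^d)^{-1/2}$. For $s\le r$ use (4.7), noting that $N^{-1}\log(2|\mathcal N_s|^2)\le Cs^{-1}r^5(\log N)^{d+1}$. Summation gives
$$E[\pi-f_Q]_N\le Cr^3(\log N)^{(d+1)/2}.$$

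Let $\tilde g\in\mathcal G$ minimise $\sum_Qa_Q^{1-\nu}[(P_n-g)_Q]_{N_Q}$ to within $1/n$. The triangle inequality, (4.5) and (4.19) show that
$$EW(\tilde g,f)\le C(\log n)^{(d+1)/2}\sum_Qa_Q^{1-\nu}N_Q^{-3/(d+4)}+Cn^{-(1-1/\nu)}\le Cn^{-\gamma'}(\log n)^{(d+3)/2}.$$

For the lower bound we use the two-point method and Assouad's lemma (Tsybakov (2009), Chapter 2). Compare the uniform density on $\Omega$ with the density $1+cn^{-1/2}(e\cdot x-\frac12)$ on $\Omega$. Compare it also with $(1-p)1_\Omega+pa^{-d}1_{[0,a]^d}$, where $p=c/n$ and $a=p^{-1/\nu}$. All these densities belong to $\mathcal G$, and in each comparison the distributions of the samples are close in total variation. The means differ by amounts of order $n^{-1/2}$ and $n^{-(1-1/\nu)}$ respectively, and $W$ dominates the difference of means.

Finally, for $d\ge2$ use (4.17) with $\theta\in\{0,1\}^J$ and $b\asymp n^{-1/(d+4)}$. The functions $\phi_j(x)=b\,\phi\{(x-x_j)/b\}$ are $C$-Lipschitz and have disjoint supports. Hence, for any distribution $P$,
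$$W(P,f_\theta)\ge c\sum_j\Big|\int\phi_j\,d(P-f_\theta)\Big|.$$
The integral $\int\phi_jf_\theta$ depends only on $\theta_j$, and its two values differ by $cb^{d+3}$. Changing one $\theta_j$ produces Kullback–Leibler divergence at most $Cnb^{d+4}\le C$. Assouad's lemma bounds the maximum risk below by $cJb^{d+3}\asymp n^{-3/(d+4)}$. ∎

### 4.4. Proof of Theorem 3.4.

Use the cells and balls of (4.14), with $m=\lfloor n^{1/d}\rfloor$, and sample from the uniform density on $\Omega$. Call cell $j$ hollow if $B(z_j^+,\kappa)$ contains no datum, while each ball $B(z_j^++2\kappa\iota,\kappa/2)$ contains at least one. The probability of this event is bounded away from 0. Changing one datum changes the number of hollow cells by at most 2, so that number has variance $O(n)$ by the Efron–Stein inequality.

In each hollow cell $P_n$ has a pit of depth at least $c/(n\kappa^d)$. By (4.13), $W(P_n,\mathcal G)\ge c_0n^{-1/d}$ with probability tending to 1, where $c_0$ depends only on $d$. The critical value must therefore be at least $c_0n^{-1/d}$ for large $n$.

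Now let $f_n$ be a density (4.14), with $A=1$ and the same $m$, rescaled to the cube $\eta\Omega$ for a fixed $\eta\in(0,1)$. Then $W(f_n,\mathcal U)\ge c\eta/m$, and $f_n$ is within distance $\sqrt d\,\eta/m$ of the uniform density on $\eta\Omega$.

For $d\ge3$, the empirical distribution of a sample from any distribution on a unit cube has mean $W$-error at most $C_dn^{-1/d}$ (Dudley (1969)). Under $f_n$, therefore, $W(P_n,f_n)$ has mean at most $C_d\eta n^{-1/d}$. Its variance is $O(n^{-1})=o(n^{-2/d})$, again by the Efron–Stein inequality.

Choose $\eta$, depending only on $d$, so that $(C_d+\sqrt d)\eta<c_0/2$. By (C), $f_n\in\mathcal F$ and the uniform density on $\eta\Omega$ is in $\mathcal G$. Hence $W(P_n,\mathcal G)<c_0n^{-1/d}$ with probability tending to 1 under $f_n$. ∎

### 4.5. Proof of Theorem 3.5.

*Step 1: reduction to ordered convex graphs.* At an $L_1$ cost of at most $s^2\le\ell^2$, replace $g$ by $s^2\sum_i1_{A_i}$. Here $A_i=\{g>is^2\}$, and the sum is over the at most $M/s^2$ indices $i\ge1$ for which $A_i$ is nonempty.

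For any convex set $A$ and vector $e$, inspection of the lines parallel to $e$ shows that
$$1_A=1_{A+\mathbb R_+e}+1_{A-\mathbb R_+e}-1_{A+\mathbb Re}.$$
Applying this identity in each coordinate direction expresses $g$ as a signed sum of $3^d$ functions
$$g_\Gamma=s^2\sum_i1_{A_i+\Gamma},$$
where $\Gamma$ is a product of $d$ factors, each equal to $\mathbb R_+$, $-\mathbb R_+$ or $\mathbb R$.

The mass of $K_s*g$ outside $B_0=B(0,\sqrt d+1)$ is $O(s^2)$. It therefore suffices to cover the functions $K_s*g_\Gamma$ in $L_1(B_0)$, for each $\Gamma$. If $\Gamma=\mathbb R^d$ they are constants in $[0,M]$, and this is immediate.

Otherwise, choose an orthant contained in $\Gamma$, and use orthogonal coordinates $(x,y)\in\mathbb R^{d-1}\times\mathbb R$ with $y$ along its diagonal. Then $\Gamma$ contains the cone $\{y\ge\sqrt d\,|x|\}$, and lies in a half-space whose inner unit normal has $y$-component $d^{-1/2}$. Up to its boundary, $A_i+\Gamma$ is thus the epigraph of a convex, $\sqrt d$-Lipschitz function $u_i$ with $|u_i(0)|\le C$. Because the $A_i$ are nested,
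$$u_1\le u_2\le\cdots. \tag{4.20}$$

Let $\Phi$ be the standard normal distribution function. Then $K_s*g_\Gamma$ is obtained by smoothing
$$H(x,y)=s^2\sum_i\Phi\Big(\frac{y-u_i(x)}s\Big)$$
in $x$. Restricting $H$ to the cube $D=[-\sqrt d-2,\sqrt d+2]^d$ before smoothing changes the result on $B_0$ by $O(s^2)$. Smoothing is a contraction in $L_1$, so it suffices to cover the functions $H$ in $L_1(D)$.

*Step 2: tangent planes.* Cover the $x$-range of $D$ by cubes of side $\ell$ with centres $p\in\ell\mathbb Z^{d-1}$. On the cube centred at $p$, replace $u=u_i$ by a tangent plane $u(p)+v\cdot(x-p)$, where $v=v_{ip}$ is a subgradient at $p$.

Put $\ell'=(d-1)\ell$. By convexity and symmetry, the integrated error on this cube is at most
$$\ell^{d-1}\sum_{k=1}^{d-1}\{u(p+\ell'e_k)+u(p-\ell'e_k)-2u(p)\},$$
where the $e_k$ are the coordinate vectors. Along each lattice line in direction $e_k$, these second differences telescope to at most $C\ell$, because $u$ is Lipschitz. There are $O(\ell^{2-d})$ such lines, so the total integrated error is at most $C\ell^2$. Integrating over $y$ and summing over $i$, we see that $H$ changes by at most $C\ell^2$ in $L_1(D)$.

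*Step 3: counting plates.* We label each tangent plane by its point of contact plus its slope, adapting Dudley's (1974) approximation of a single convex body. Given $(i,p)$, let $z$ be a point of $s^{1/2}\mathbb Z^{d-1}$ nearest to $p+v_{ip}$, and put
$$\psi_{iz}(x)=u_i(x)+\tfrac12|x-z|^2,\qquad j=\lfloor\psi_{iz}(p)/s\rfloor .$$
The label of $(i,p)$ is $(z,j)$. There are at most $Cs^{-(d-1)/2}s^{-1}$ possible labels.

Since $|v_{ip}+p-z|\le Cs^{1/2}$, convexity gives
$$\psi_{iz}(x)\ge\psi_{iz}(p)+(v_{ip}+p-z)\cdot(x-p)+\tfrac12|x-p|^2\ge\psi_{iz}(p)-Cs+\tfrac14|x-p|^2 .$$
Suppose that $(i,p)$ and $(i',p')$ have the same label, where $i\le i'$. By (4.20),
$$\psi_{iz}(p)-Cs+\tfrac14|p'-p|^2\le\psi_{iz}(p')\le\psi_{i'z}(p')\le\psi_{iz}(p)+s.$$
Hence $|p-p'|\le Cs^{1/2}$, and each label occurs with at most $C(s^{1/2}/\ell)^{d-1}$ centres. However many level sets there are, the number of distinct triples $(p,z,j)$ that occur is therefore at most
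$$m=Cs^{-1}\ell^{1-d}.$$

*Step 4: describing one plate.* A triple $(p,z,j)$ determines the affine function
$$L(x)=js-\tfrac12|p-z|^2+(z-p)\cdot(x-p).$$
Every tangent plane with this triple has the form $L(x)+s\lambda_i\{(x-p)/\ell\}$, where $\lambda_i$ is affine. Its constant term lies in $[0,1)$, and its slope is at most $Cs^{1/2}\ell/s\le C$.

We now expand $\Phi$ in a Taylor series, as in entropy calculations for normal mixtures (Ghosal and van der Vaart (2001)). Fourier inversion gives $\|\Phi^{(k)}\|_\infty\le(k!)^{1/2}$. With $k_0=\lceil C\log(2/s)\rceil$ terms, the remainder for each plane is at most $C^{k_0}(k_0!)^{-1/2}\le s^2$. Up to a total error of at most $Ms^2$ in $H$, the contribution of the triple on its cube is thus
$$\sum_{k<k_0}(k!)^{-1/2}\,\Phi^{(k)}\Big(\frac{y-L(x)}s\Big)\,q_k\Big(\frac{x-p}\ell\Big),\qquad q_k=(k!)^{-1/2}s^2\sum_i(-\lambda_i)^k,$$
where the last sum is over the planes with this triple.

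Each $q_k$ is a polynomial of degree at most $k$ in $d-1$ variables, with coefficients bounded by $MC^k(k!)^{-1/2}\le C$. There are at most $k_0^d$ coefficients for each triple. Rounding them to multiples of $s^2/(mk_0^d)$ changes $H$ by at most $Cs^2$.

The rounded function is determined by at most $m$ triples and $mk_0^d$ coefficients. Each of these has at most $(2/s)^C$ possible values. The logarithm of the number of rounded functions is therefore at most $Cmk_0^d\log(2/s)$, which is the required bound. ∎
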